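# Learning MAX-SAT for Every Context from Chosen Contextual Examples: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A MAX-SAT model learned from contextual examples will be solved in contexts that never occurred in the data. We determine which training contexts make this safe. We assume noiseless examples, $m$ known candidate clauses, and a ground truth built from them with arbitrary non-negative real weights. The learner chooses its contexts as conjunctions of literals, equalities and relations from a language $\Gamma$.

If $\Gamma$ is neither Horn nor dual Horn, then $\tilde O(m^2+m/\epsilon)$ examples suffice to find a model over the candidate clauses that is good in *every* context: its solutions are feasible and violate at most $1+\epsilon$ times the minimum weight. This bounds the number of examples, not the running time, and it does not depend on the weights. If $\Gamma$ is Horn or dual Horn, every constant factor requires exponentially many examples, already for clauses of width two.

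With unrestricted contexts, and with derived soft constraints allowed in the output, a polynomial-time learner needs only $O(m\log m/\epsilon)$ examples. This is optimal up to logarithmic factors when $m\ge C\log^2(1/\epsilon)$. Finally, if the contexts are fixed independently of the soft constraints, exponentially many are needed, however expressive they are.

## 1. Introduction

Writing down a combinatorial optimisation model is often harder than recognising its solutions. A head nurse can repair a roster after a sick call without being able to list the rules and priorities involved. Kumar, Kolb, Teso and De Raedt [1] therefore proposed to learn the hard and soft constraints of a MAX-SAT model from *contextual examples*. These are solutions and non-solutions recorded together with the temporary restrictions under which they arose.

The purpose of such a model is to handle new contexts, and here the theory in [1] leaves two gaps. First, it *assumes* that the training contexts are representative of the target context. It does not say whether a small set of contexts can serve all targets, or how to find one. Second, its regret bound involves the inverse of the smallest probability of an assignment, which can be exponentially large.

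We address both gaps for a learner that chooses the contexts shown to the expert. Throughout, the setting is realizable, the weights are non-negative, and the answers are noiseless unless stated otherwise. Our contributions are the following.

- **A dichotomy.** Suppose that contexts may contain literals and equalities. If they can also say "exactly one of these two", then $\tilde O(m^2+m/\epsilon)$ examples yield a model that is $(1+\epsilon)$-optimal in all contexts at once. Nothing is assumed about the structure of the clauses or the size and precision of the weights. If the context language cannot express this trade-off, even a constant factor takes exponentially many examples (Theorem 1).
- **The number of contexts.** With unrestricted contexts and derived soft constraints, about $m/\epsilon$ examples suffice. They are also necessary, unless $\epsilon$ is exponentially small in $\sqrt m$. The learner runs in polynomial time and never calls a MAX-SAT solver (Theorem 2).
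- **The need for interaction.** No family of subexponentially many contexts, fixed independently of the soft constraints, guarantees a constant factor (Theorem 3).

Sections 2 and 3 define the setting, Section 4 states the results, and Section 5 describes the two learners. Related work and open questions follow in Sections 6 and 7. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Maximum Satisfiability

Let $X_1,\dots,X_n$ be Boolean variables and $\Phi=\{\phi_1,\dots,\phi_m\}$ a known set of candidate formulas, with $m\ge2$. A *model over $\Phi$* declares some candidates hard and has weights $\mathbf w\in\mathbb R_{\ge0}^m$. An assignment is *feasible* if it satisfies the hard constraints.

The *violation vector* $\mathbf v(\mathbf x)\in\{0,1\}^m$ has a one in position $j$ when $\mathbf x\not\models\phi_j$. The *cost* of $\mathbf x$ is $\mathbf w\cdot\mathbf v(\mathbf x)$. Minimising the cost is the same as maximising the satisfied weight.

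Logarithms are in base two, and $\tilde O$ hides powers of $\log(m/\epsilon)$.

### 2.2 Contexts

A *context* $\psi$ is a Boolean formula or circuit. A *solution in $\psi$* is an assignment of minimum cost among the feasible assignments that satisfy $\psi$. A *partial assignment* is a context that is a conjunction of literals.

A *context language* $\Gamma$ is a set of Boolean relations. A *$\Gamma$-context* is a conjunction of literals, equalities $X_i=X_j$, and relations from $\Gamma$ applied to variables or constants. The language is *Horn* if all its relations are closed under coordinate-wise AND. It is *dual Horn* if they are all closed under coordinate-wise OR.

**Example 1.** Capacity limits such as "at most three of these nurses work" are Horn. Quotas such as "at least three work" are dual Horn. The trade-off "exactly one of these two nurses works", written $X_i\ne X_j$, is neither.

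## 3. Problem Statement

An expert knows a ground-truth model over $\Phi$, with weights $\mathbf w^*$. The learner obtains one contextual example per query.

1. A *solution query* $\psi$ returns an arbitrary solution in $\psi$, or reports that there is none.
2. A *label query* $(\psi,\mathbf x)$ reports whether $\mathbf x$ is a solution in $\psi$.

The expert never reveals a cost, nor the reason why an example is negative.

**Definition 1 (Faithfulness).** Let $R\ge1$. A learned model is *$R$-faithful on a family of contexts* if the following holds in each context of the family in which the ground truth has a solution. The learned model has a solution, each of its solutions is truly feasible, and each has true cost at most $R$ times the true optimum. We say *$R$-faithful* when the family consists of all contexts.

The regret of a $(1+\epsilon)$-faithful model is at most $\epsilon$ times the optimal cost, and hence at most $\epsilon\|\mathbf w^*\|_1$. The multiplicative guarantee is much stronger than this additive one. A very heavy clause does not inflate the error in contexts whose optimum satisfies it.

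**Example 2.** Three nurses ask for a day off, giving soft clauses $X_1,X_2,X_3$. The weights $(3,2,2)$ and $(5,2,2)$ have the same solution under every partial assignment, namely to grant all open requests. In the context $(X_1\neq X_2)\wedge(X_2=X_3)$ they make opposite decisions.

## 4. Learnability of MAX-SAT Models for Every Context

Our upper bounds are deterministic. Our lower bounds apply to randomised learners that succeed with probability at least $2/3$ on every ground truth. They hold even if each query reveals *all* solutions in its context, and even if the output is an arbitrary rule mapping contexts to assignments.

Below, $0<\epsilon\le1$, $R\geq 1$, and $C$ is a sufficiently large absolute constant.

### 4.1 Which Contexts Suffice

**Theorem 1 (Dichotomy).** *Let $\Gamma$ be a context language.*

*(a) Suppose that $\Gamma$ is neither Horn nor dual Horn. For every set $\Phi$ of $m$ clauses, there is a learner that outputs a $(1+\epsilon)$-faithful model over $\Phi$ after*
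$$O\!\left(m^2\log^3m+\frac m\epsilon\log^3\frac m\epsilon\right)$$
*queries with $\Gamma$-contexts.*

*(b) Suppose that $\Gamma$ is Horn or dual Horn. Let $\Phi$ consist of all clauses of width at most two on $n\ge CR$ variables. Every learner that uses $\Gamma$-contexts and is $R$-faithful on partial assignments makes $2^{\Omega(n/R)}$ queries.*

In part (a), literals, equalities and disequalities are enough for training, yet the model works in contexts given by arbitrary formulas. Part (b) includes $\Gamma=\emptyset$. In the worst case, therefore, polynomially many partial assignments do not even generalise to other partial assignments.

### 4.2 How Many Contexts Are Needed

**Theorem 2.** *Suppose that the learner may use arbitrary contexts.*

*(a) For every $\Phi$, a learner running in time polynomial in $1/\epsilon$ and the size of $\Phi$ outputs a $(1+\epsilon)$-faithful model after $O(m\log m/\epsilon)$ solution queries. Its hard constraints belong to $\Phi$. Its soft constraints are polynomial-size circuits in the truth values of $\phi_1,\dots,\phi_m$.*

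*(b) If $\epsilon\le1/64$ and $m\ge C\log^2(1/\epsilon)$, there is a set $\Phi$ of $m$ clauses of width at most three for which being $(1+\epsilon)$-faithful on partial assignments requires*
$$\Omega\!\left(\frac{m}{\epsilon\log(1/\epsilon)}\right)$$
*queries.*

The term $m/\epsilon$ in Theorem 1(a) is thus necessary up to logarithms. So is the approximation itself: taking $\log(1/\epsilon)=\sqrt{m/C}$ shows that zero regret can require $2^{\Omega(\sqrt m)}$ queries.

### 4.3 Contexts Fixed in Advance

One might hope that sufficiently varied contexts are representative for every model. They are not.

**Theorem 3.** *Let $\Phi$ consist of all clauses of width at most two on $n\ge CR^2$ variables. Suppose that the learner receives the hard constraints and the solution sets of $Q$ arbitrary contexts. The contexts may be random and may depend on the hard constraints, but not on the soft ones. If the learner is $R$-faithful on partial assignments, then $Q\ge 2^{\Omega(n/R^2)}$.*

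## 5. Two Learners

### 5.1 Prerequisites

Both learners deduce approximate costs from an ordering alone. For vectors $\mathbf z_1,\dots,\mathbf z_j$, define the *zonotope*
$$Z(\mathbf z_1,\dots,\mathbf z_j)=\Big\{\sum_i t_i\mathbf z_i:\ -1\le t_i\le1\Big\}.$$
The zonotope of the empty sequence is $\{\mathbf 0\}$.

Suppose that $\mathbf 0=\mathbf p_0,\mathbf p_1,\dots,\mathbf p_j$ is a list of violation vectors sorted by true cost. Its *gaps* $\mathbf z_i=\mathbf p_i-\mathbf p_{i-1}$ have non-negative costs, which add up to the cost of $\mathbf p_j$. Hence
$$|\mathbf w^*\cdot\mathbf z|\le\mathbf w^*\cdot\mathbf p_j\qquad\text{for all }\mathbf z\in Z(\mathbf z_1,\dots,\mathbf z_j).\tag{1}$$
So two assignments have nearly the same cost if their violation vectors differ by a small multiple of a point of this zonotope. The next lemma bounds how often this test can fail. Put $d_m=2m\log(2m)$.

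**Lemma 1.** *Let $q$ be a positive integer and $\mathbf z_1,\dots,\mathbf z_N\in\{-1,0,1\}^m$. If $q\mathbf z_j\notin Z(\mathbf z_1,\dots,\mathbf z_{j-1})$ for every $j$, then $N\le q\,d_m$.*

Both learners begin with the $m$ solution queries $\neg\phi_j$, and declare $\phi_j$ hard when there is no solution. Every true hard constraint is declared hard, and every declared constraint is implied by the true ones. The feasible region is therefore learned exactly. We write $F$ for the set of violation vectors of feasible assignments, and assume that it is non-empty.

### 5.2 MAX-SAT Learning with Unrestricted Contexts

The first learner repeatedly forbids the assignments whose cost it already understands, and asks for the best remaining one.

> **Algorithm 1.** Set $q=\lceil1/\epsilon\rceil$, $\psi_1=\top$ and $\mathbf p_0=\mathbf 0$. For $j=1,2,\dots$:
>
> 1. Ask for a solution $\mathbf x_j$ in $\psi_j$. If there is none, return the soft constraints $\neg\psi_1,\dots,\neg\psi_{j-1}$, each with weight one.
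> 2. Set $\mathbf p_j=\mathbf v(\mathbf x_j)$ and $\mathbf z_j=\mathbf p_j-\mathbf p_{j-1}$.
> 3. Set $\psi_{j+1}=\psi_j\wedge\big[\,q(\mathbf v(\mathbf x)-\mathbf p_j)\notin Z(\mathbf z_1,\dots,\mathbf z_j)\,\big]$.

This is the learner of Theorem 2(a). It also tolerates slightly sub-optimal examples.

**Proposition 1.** *Let $0\le\tau\le1$. Suppose that, whenever a solution exists, the expert returns a feasible assignment in the context whose cost is at most $1+\tau$ times the optimum. Then Algorithm 1 obeys the same query bound and is $(1+\epsilon+O(\tau m\log m))$-faithful.*

### 5.3 MAX-SAT Learning with Trade-offs

The second learner uses simple contexts and returns weights on $\Phi$ itself. It relies on a standard observation about Boolean relations [5, 6].

**Lemma 2.** *If $\Gamma$ is neither Horn nor dual Horn, then for any assignments $\mathbf x,\mathbf y$ some $\Gamma$-context is satisfied by exactly $\mathbf x$ and $\mathbf y$.*

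One label query therefore decides whether $\mathbf w^*\cdot\mathbf a\le\mathbf w^*\cdot\mathbf b$, for any $\mathbf a,\mathbf b\in F$. We call this a *comparison*.

A ranking $r:F\to\mathbb N$ is *$R$-accurate* if $r(\mathbf a)\le r(\mathbf b)$ implies $\mathbf w^*\cdot\mathbf a\le R\,\mathbf w^*\cdot\mathbf b$. The learner works in three steps. First, it obtains a crude ranking.

**Lemma 3.** *After the initial $m$ queries, an $m$-accurate ranking can be found with $O(m\log m)$ comparisons.*

Second, it sharpens the ranking. It can no longer ask for the cheapest assignment that is not yet understood, so it uses the current ranking as a substitute.

> **Algorithm 2.** The input is an $R$-accurate ranking $r$ and a number $0<\eta\le1/3$. Set $\delta=\eta/R$. Maintain a list sorted by true cost, initially holding only $\mathbf 0$. Let $Z$ denote the zonotope of its current gaps. For each $\mathbf a\in F$, in order of non-decreasing $r(\mathbf a)$:
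>
> 1. If $\mathbf a-\mathbf p\in\delta Z$ for some entry $\mathbf p$, assign $\mathbf a$ to $\mathbf p$.
> 2. Otherwise insert $\mathbf a$ after the initial $\mathbf 0$, finding its position by binary search, and assign it to itself.

Let $\mathbf p_0,\dots,\mathbf p_N$ be the final list. Let $\pi(\mathbf a)$ be the final position of the entry to which $\mathbf a$ is assigned, and put $\rho=(1+\eta)/(1-\eta)$.

**Lemma 4.** *We have $N=O\big(\frac m\delta\log^2\frac m\delta\big)$, and Algorithm 2 makes $O\big(\frac m\delta\log^3\frac m\delta\big)$ comparisons. For every $\mathbf a\in F$,*
$$(1-\eta)\,\mathbf w^*\cdot\mathbf a\ \le\ \mathbf w^*\cdot\mathbf p_{\pi(\mathbf a)}\ \le\ (1+\eta)\,\mathbf w^*\cdot\mathbf a.\tag{2}$$
*In particular, $\pi$ is $\rho$-accurate.*

Third, it converts the ranking into weights. This takes further queries, because weights that fit the sorted list may still compress a large true difference in cost into a small one.

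**Lemma 5.** *Given the output of Algorithm 2, a further $2N+O(m^2\log m)$ comparisons yield $\hat{\mathbf w}\in[0,1]^m$ such that, for all $\mathbf a,\mathbf b\in F$,*
$$\hat{\mathbf w}\cdot\mathbf a\le\hat{\mathbf w}\cdot\mathbf b\quad\Longrightarrow\quad\mathbf w^*\cdot\mathbf a\le\rho^4\,\mathbf w^*\cdot\mathbf b.$$

These steps give Theorem 1(a). As described, this learner enumerates $F$, so its running time may be exponential.

## 6. Related Work

The setting and the question of generalisation across contexts come from Kumar et al. [1]. Their results cover agnostic and noisy data, under representativeness. Ours need a realizable ground truth and chosen contexts, and in return hold for all targets without that assumption. QuAcq [10] also chooses its queries, but learns hard constraints only. Dalmau [11] classifies learnability by the language of the *target*, whereas Theorem 1 classifies the language of the *contexts*.

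The closest algorithmic work is by Cohen-Addad et al. [2]. For any family of subsets of $m$ elements, they find one exact optimum with $\tilde O(m^2)$ comparisons. For integer weights bounded by $B$, they sort the whole family with $O(mB\log(mB))$ comparisons. That bound is better than ours for small integer weights, but it is exponential in their bit length and does not apply to real weights. Our bound for approximate sorting is independent of the weights. It also transfers to their model: answering our $m$ solution queries with their minimisation algorithm gives $\tilde O(m^3+m/\epsilon)$ comparisons for non-negative weights. Jamieson and Nowak [12] study exact ranking by comparisons in the average case.

Several ingredients of our proofs are borrowed. Counting subset sums of consecutive gaps is due to Kane, Lovett, Moran and Zhang [3]. Lemma 1 combines it with the binning argument of Russo and Van Roy [4]. Lemma 4 uses the smaller-half principle behind heavy-path decompositions [9]. Cutting planes in weight space appear in [8] and [2]. Theorems 1(b) and 3 hide a random set, as do lower bounds for optimisation from samples [16].

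Contextual inverse optimisation [13, 14] learns an objective from optimal decisions in feasible sets supplied by the environment. Its guarantees depend on the observed geometry, on a distribution of contexts, or on continued feedback. Barat et al. [15] choose the constraints of fractional packing problems and recover objectives whose values lie on a grid.

## 7. Conclusion and Future Work

For noiseless, realizable MAX-SAT with non-negative weights, one property decides whether polynomially many chosen contexts can stand in for all contexts. Beyond literals and equalities, the context language must be able to express a trade-off. Interaction is also necessary, and about $m/\epsilon$ examples are unavoidable.

Our learners depend on assignments only through their violation vectors. Their query bounds therefore extend to MaxSMT and weighted constraint satisfaction with finitely many candidate constraints, provided that the same contexts can be posed.

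Three questions remain. We do not know whether the term $m^2$ in Theorem 1(a) can be removed, for which clause classes that learner can run in polynomial time, or whether the dependence on $\tau$ in Proposition 1 is optimal.

## Appendix A. Unrestricted Contexts (Sections 5.1 and 5.2)

In Appendices A and B we write $c(\mathbf a)=\mathbf w^*\cdot\mathbf a$.

**Proof of Lemma 1.** Place the vectors, in order, into $q$ bins. Put $\mathbf z_j$ into a bin whose current zonotope does not contain it. Such a bin exists, since otherwise adding the $q$ representations of $\mathbf z_j$ would give $q\mathbf z_j\in Z(\mathbf z_1,\dots,\mathbf z_{j-1})$.

Consider a bin with $s$ vectors. Its $2^s$ subset sums are distinct. Indeed, if two were equal, we could cancel their common terms and express the latest remaining vector as a combination of earlier ones with coefficients in $\{-1,0,1\}$. This contradicts the choice of its bin.

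Each coordinate of a subset sum takes at most $s+1$ values. Hence $2^s\le(s+1)^m$, that is, $s/\log(s+1)\le m$. The left side increases with $s$. It exceeds $m$ at $s=d_m$, because $d_m+1<(2m)^2$. So each bin holds fewer than $d_m$ vectors. ∎

**Proof of Theorem 2(a).** For $j\ge2$ we have $\mathbf x_j\models\psi_j$, and so $q\mathbf z_j\notin Z(\mathbf z_1,\dots,\mathbf z_{j-1})$. Lemma 1, applied to $\mathbf z_2,\mathbf z_3,\dots$, shows that the algorithm receives $N\le1+qd_m$ solutions before it stops.

Membership in a zonotope is a linear programming problem. Circuits for the contexts $\psi_j$ can therefore be constructed in polynomial time.

The contexts are nested, so $0\le c(\mathbf p_1)\le\dots\le c(\mathbf p_N)$. No feasible assignment satisfies $\psi_{N+1}$. For feasible $\mathbf x$, let $j$ be the last index with $\mathbf x\models\psi_j$. This index equals the learned cost of $\mathbf x$. Since $\mathbf x\not\models\psi_{j+1}$, inequality (1) gives
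$$c(\mathbf v(\mathbf x))\le(1+1/q)\,c(\mathbf p_j).$$

Now let $\mathbf x$ be a solution of the learned model in some context, and let $\mathbf y$ be a true solution there. The learned cost of $\mathbf y$ is at least $j$, so $\mathbf y\models\psi_j$. Thus $c(\mathbf p_j)\le c(\mathbf v(\mathbf y))$, and $c(\mathbf v(\mathbf x))\le(1+\epsilon)\,c(\mathbf v(\mathbf y))$. ∎

**Proof of Proposition 1.** The bound on $N$ did not use optimality. For $i\le j$ we now have $c(\mathbf p_i)\le(1+\tau)c(\mathbf p_j)$. The negative part of $c(\mathbf z_i)$ is therefore at most $\tau c(\mathbf p_i)\le2\tau c(\mathbf p_j)$, and
$$\sum_{i\le j}|c(\mathbf z_i)|\le(1+4N\tau)\,c(\mathbf p_j).$$
With $\mathbf x$, $\mathbf y$ and $j$ as in the previous proof,
$$c(\mathbf v(\mathbf x))\le\Big(1+\frac{1+4N\tau}{q}\Big)c(\mathbf p_j)\le\big(1+\epsilon+4\tau(d_m+1)\big)(1+\tau)\,c(\mathbf v(\mathbf y)).\qquad∎$$

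## Appendix B. Trade-offs (Section 5.3)

**Proof of Lemma 2.** Some relation in $\Gamma$ contains tuples $\alpha,\beta$ but not $\alpha\wedge\beta$. Where $\alpha$ and $\beta$ agree, substitute their common value. Substitute a variable $U$ where they are $(1,0)$, and a variable $V$ where they are $(0,1)$. The resulting constraint accepts $(U,V)=(1,0)$ and $(0,1)$, and rejects $(0,0)$.

In the same way, a relation that is not closed under OR gives a constraint that accepts these two points and rejects $(1,1)$. The conjunction of the two constraints is $U\ne V$.

To describe $\{\mathbf x,\mathbf y\}$, fix the variables on which the two assignments agree. Choose one of the remaining variables, and tie each of the others to it by an equality or a disequality, according to their values in $\mathbf x$. ∎

**Proof of Lemma 3.** For each $\phi_j$ not declared hard, let $\mathbf s_j$ be the violation vector of the solution returned for $\neg\phi_j$. It is a cheapest member of $F$ with a one in position $j$. In particular $w_j^*\le c(\mathbf s_j)$.

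Sort these vectors, and renumber the candidates so that $c(\mathbf s_1)\le c(\mathbf s_2)\le\cdots$. Let $r(\mathbf a)$ be the largest $j$ with $a_j=1$, and let $r(\mathbf 0)=0$. If $r(\mathbf a)=j\ge1$, then
$$c(\mathbf s_j)\le c(\mathbf a)\le\sum_{i\le j}w_i^*\le m\,c(\mathbf s_j).$$
Together with $c(\mathbf 0)=0$, this shows that $r$ is $m$-accurate. ∎

**Proof of Lemma 4.** *Accuracy.* When $\mathbf a$ is processed, every entry inserted so far has rank at most $r(\mathbf a)$. The last entry of the list therefore costs at most $R\,c(\mathbf a)$. If $\mathbf a$ is assigned to $\mathbf p$, then (1) gives
$$|c(\mathbf a)-c(\mathbf p)|\le\delta R\,c(\mathbf a)=\eta\,c(\mathbf a).$$
This proves (2). Since the final list is sorted, $\pi$ is $\rho$-accurate.

*Length of the list.* Assume $N\ge1$ and put $D=1+\log N$. For the analysis, we choose for the $t$-th inserted vector $\mathbf a_t$ one of its neighbours $\mathbf b_t$ at the moment of insertion.

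- If $\mathbf a_t$ is appended at the end, then $\mathbf b_t$ is its predecessor.
- Otherwise $\mathbf b_t$ is whichever of its two neighbours is closer to it in the *final* list.

Let $\mathbf z_t=\mathbf a_t-\mathbf b_t$, and let $I_t$ be the interval of the final list between these two entries.

We claim that each gap of the final list lies in at most $D$ of the intervals $I_t$. To see this, follow the gap of the current list that contains it. Such a gap first appears when an entry is appended, which accounts for one interval. After that, the final gap lies in $I_t$ only if $\mathbf a_t$ splits the enclosing gap and the final gap falls in the chosen part. This at least halves the length of the enclosing gap, measured in the final list. It therefore happens at most $\log N$ times.

Consider the list just before insertion $t$, with zonotope $Z$. Each earlier $\mathbf z_s$ is, up to sign, the sum of the current gaps inside $I_s$. By the claim, each current gap occurs in at most $D$ of these sums. Consequently
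$$Z(\mathbf z_1,\dots,\mathbf z_{t-1})\subseteq D\,Z.$$
Since $\mathbf a_t$ was inserted, $\mathbf z_t\notin\delta Z$. With $q=\lceil D/\delta\rceil$, it follows that $q\mathbf z_t\notin Z(\mathbf z_1,\dots,\mathbf z_{t-1})$. Lemma 1 gives
$$N\le\frac{2d_m}{\delta}(1+\log N),$$
and hence $N=O\big(\frac{d_m}\delta\log\frac{d_m}\delta\big)$. Only insertions make comparisons, and each makes $O(\log(N+1))$ of them. ∎

**Proof of Lemma 5.** The learner maintains a polytope $K$, initially $[0,1]^m$. It also maintains an initially empty family of *marked* real intervals $[i,j]$, with integer endpoints $0\le i<j\le N$. Every marked interval will satisfy $c(\mathbf p_j)\le\rho\,c(\mathbf p_i)$.

Let $\hat{\mathbf w}$ be the centroid of $K$. Call a pair $\mathbf a,\mathbf b\in F$ a *conflict* if

- $\hat{\mathbf w}\cdot\mathbf a\le\hat{\mathbf w}\cdot\mathbf b$,
- $\pi(\mathbf b)<\pi(\mathbf a)$, and
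- $I=[\pi(\mathbf b),\pi(\mathbf a)]$ is not covered by three or fewer marked intervals.

If there is no conflict, the learner returns $\hat{\mathbf w}$. Otherwise it compares the members of one conflict, updates as follows, and repeats.

- If $c(\mathbf a)\le c(\mathbf b)$, it marks $I$. By (2), this interval has the required property.
- If $c(\mathbf a)>c(\mathbf b)$, it cuts $K$ down to $K\cap\{\mathbf u:\mathbf u\cdot(\mathbf a-\mathbf b)\ge0\}$.

*Correctness.* Suppose that $\hat{\mathbf w}\cdot\mathbf a\le\hat{\mathbf w}\cdot\mathbf b$ at termination. If $\pi(\mathbf a)\le\pi(\mathbf b)$, then $c(\mathbf a)\le\rho\,c(\mathbf b)$. Otherwise at most three marked intervals cover $I$. Since the list is sorted, chaining their inequalities gives $c(\mathbf p_{\pi(\mathbf a)})\le\rho^3c(\mathbf p_{\pi(\mathbf b)})$. By (2), $c(\mathbf a)\le\rho^4c(\mathbf b)$.

*Number of cuts.* By Grünbaum's theorem [7], a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Each cut therefore multiplies the volume of $K$ by at most $1-1/e$.

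A positive multiple of $\mathbf w^*$ lies in $[0,1]^m$ and satisfies every cut strictly. So $K$ always has non-empty interior, and hence has $m+1$ affinely independent vertices. Its defining inequalities have coefficients in $\{-1,0,1\}$. By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have a common denominator of at most $m^{m/2}$. The simplex spanned by those vertices thus has volume at least
$$\frac1{m!\;m^{m(m+1)/2}}.$$
It follows that there are $O(m^2\log m)$ cuts.

*Number of marks.* Let $W$ be the union of the marked intervals. Let $u$ be the number of unit intervals $[i-1,i]$, $1\le i\le N$, not contained in $W$. Let $\kappa$ be the size of a smallest family of marked intervals with union $W$. Initially $2u+\kappa=2N$. We show that each mark lowers this quantity.

If $I\not\subseteq W$, then $u$ falls by at least one and $\kappa$ rises by at most one.

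If $I\subseteq W$, take a smallest family with union $W$, and within it an inclusion-minimal cover of $I$. This cover has at least four members. By minimality, each endpoint of $I$ lies in only one of them. So at least two members lie inside $I$. Replacing them by $I$ lowers $\kappa$, while $u$ is unchanged.

There are therefore at most $2N$ marks. ∎

**Proof of Theorem 1(a).** The negation of a clause is a conjunction of literals, so the initial queries use $\Gamma$-contexts. By Lemma 2, so do the comparisons.

Start from the ranking of Lemma 3. Algorithm 2 with $R=m$ and $\eta=1/3$ produces a $2$-accurate ranking using $O(m^2\log^3m)$ comparisons. Run it again with $R=2$ and $\eta=\epsilon/20$, using $O\big(\frac m\epsilon\log^3\frac m\epsilon\big)$ comparisons. Then apply Lemma 5, whose cost fits within the sum of these two bounds.

For the second run we have $\rho\le1+\epsilon/9$, and so $\rho^4\le1+\epsilon$. The declared hard constraints, together with the weights $\hat{\mathbf w}$, form a $(1+\epsilon)$-faithful model over $\Phi$. ∎

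## Appendix C. Lower Bounds (Section 4)

In each proof we draw the ground truth at random. By averaging, it suffices to bound the success probability of a deterministic learner that makes at most $Q$ queries. Each query reveals the whole solution set.

**Proof of Theorem 1(b).** We treat Horn languages. The dual case follows by complementing every variable in the construction.

Name the variables $U,X_1,\dots,X_k$, where $k=n-1\ge64$. Write an assignment as $(u,A)$, where $A=\{j:x_j=1\}$. Put $\lambda=k/(20R)$ and $\gamma=\lambda/(2Rk)$. Let $S$ contain each index independently with probability $1/4$. There are no hard constraints, and the soft clauses are as follows.

| Clause | Weight |
|---|---|
| $U\vee\neg X_j$, for $j\in S$ | $1$ |
| $\neg U\vee\neg X_j$, for $j\notin S$ | $1$ |
| $\neg U$ | $\lambda$ |
| $\neg X_j$, for every $j$ | $\gamma$ |

Thus
$$\operatorname{cost}(0,A)=|A\cap S|+\gamma|A|,\qquad\operatorname{cost}(1,A)=|A\setminus S|+\lambda+\gamma|A|.$$

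*Queries are rarely informative.* The satisfying assignments of a $\Gamma$-context are closed under AND. If there are any, there is a least one, say $(u_0,A_0)$. Both costs increase strictly with $A$. So $(u_0,A_0)$ is the unique solution unless $u_0=0$ and
$$\Delta:=|A_0\cap S|-|A_0\setminus S|\ge\lambda.$$
For a fixed context,
$$\mathbb E\,3^\Delta=\Big(\tfrac14\cdot3+\tfrac34\cdot\tfrac13\Big)^{|A_0|}=1.$$
By Markov's inequality, the exception has probability at most $3^{-\lambda}$.

Run the learner with every satisfiable context answered by its least assignment. This fixes at most $Q$ contexts and an output rule $h$, none of which depends on $S$. The real run differs from this one with probability at most $Q3^{-\lambda}$.

*A fixed rule is rarely faithful.* Suppose that $h$ is $R$-faithful for $S$. Consider the partial assignment that sets the $X$ variables to $A$ and leaves $U$ free.

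- If $A=S$ and $|S|\ge k/8$, then $u=0$ costs at least $k/8$, while $u=1$ costs at most $3\lambda/2<k/(8R)$. So $h$ chooses $u=1$.
- If $A\cap S=\emptyset$, then $u=0$ costs at most $\lambda/(2R)$, while $u=1$ costs at least $\lambda$. So $h$ chooses $u=0$.

Hence $h$ cannot be faithful for two disjoint sets of size at least $k/8$. Assign each index independently and uniformly to one of four parts. Each part is distributed as $S$, and $h$ is faithful for at most one part of size at least $k/8$. So the probability that $|S|\ge k/8$ and $h$ is faithful for $S$ is at most $1/4$.

By Hoeffding's inequality, $\Pr[|S|<k/8]\le e^{-k/32}<1/6$. Altogether
$$\tfrac23\le\tfrac14+\tfrac16+Q3^{-\lambda},$$
which gives $Q\ge3^{\lambda}/4$. ∎

**Proof of Theorem 2(b).** Choose $B=2^\beta$ with $1/(64\epsilon)<B\le1/(32\epsilon)$, so that $\beta\ge1$. By the Gilbert–Varshamov bound [17], there is a binary linear code $E:\{0,1\}^\beta\to\{0,1\}^\ell$ with $\ell=O(\beta)$ and minimum distance at least $\ell/4$.

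*Candidate clauses.* We use selector variables $Y_1,\dots,Y_G$, exactly one of which must be true. We also use the bits $T_i$ of a number $t\in\{0,\dots,B-1\}$, and a bit $U$. Auxiliary variables compute the codeword $E(t)$ and the indicators
$$Y_g\wedge T_i,\qquad Y_g\wedge\neg U,\qquad Y_g\wedge U\wedge[E(t)_r=b],$$
for all $g$, $i$, $r$ and $b\in\{0,1\}$.

Each auxiliary variable is the output of a two-input gate, enforced by at most four hard clauses of width at most three. The exactly-one condition takes $O(G)$ such clauses, using prefix disjunctions. Feasible assignments then correspond bijectively to triples $(g,t,u)$.

For each selector or indicator $V$, include the candidate soft clause $\neg V$. In total there are $O(G\beta+\beta^2)$ clauses. By the assumption on $m$, we may take $G=\Omega(m/\beta)$ and pad $\Phi$ to size $m$.

*Models.* The reference model has cost
$$(8B)^g\Big(1+4t+\tfrac14[u=0]+[u=1]\Big).$$
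For each pair $P=(g^*,t^*)$, the model $\mathcal M_P$ differs from it only when $g=g^*$. There the term $[u=1]$ is multiplied by $2\operatorname{dist}(E(t),E(t^*))/\ell$, where dist is the Hamming distance. All these costs are non-negative combinations of the selectors and indicators, so they define models over $\Phi$.

In every model the bracket lies in $[1+4t,\,3+4t]$. Assignments belonging to different pairs $(g,t)$ are therefore strictly ordered by cost, lexicographically in $(g,t)$. Within a pair, $u=0$ is cheaper, with one exception: in $\mathcal M_P$, the choice $u=1$ is cheaper for the pair $P$. The two costs within a pair always differ by a factor of at least $1+1/(16B)>1+\epsilon$.

*Counting.* The answer to a context under $\mathcal M_P$ can differ from the reference answer only if $P$ is the first pair with an assignment satisfying that context. So, for all but at most $Q$ choices of $P$, the learner outputs the same rule as on the reference model.

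Consider the partial assignments that fix $(g,t)$. To be faithful for $\mathcal M_P$, that rule must choose $u=1$ at $P$ and $u=0$ at every other pair. It is therefore faithful for at most one $P$. For a uniformly random $P$, the success probability is at most $(Q+1)/(GB)$. Hence
$$Q\ge\tfrac23GB-1=\Omega\!\left(\frac m{\epsilon\log(1/\epsilon)}\right).\qquad∎$$

**Proof of Theorem 3.** Put $b=\lceil11R\rceil$, $L=\lfloor(n-1)/b\rfloor$ and $\lambda=L/(2R)$. Use a variable $U$ and $L$ groups of $b$ variables $X_j$. Any remaining variables occur in no constraint. Hard clauses $\neg X_i\vee\neg X_j$ allow at most one true variable in each group.

Let $S$ contain one uniformly random index from each group, independently. The soft clauses are $U\vee\neg X_j$ with weight one for $j\in S$, and $\neg U$ with weight $T$. Here $T$ is uniform on $\{\lambda,2RL\}$ and independent of $S$. In the notation used above, a feasible assignment $(0,A)$ costs $|A\cap S|$, and a feasible assignment $(1,A)$ costs $T$.

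The hard constraints are the same in all these models, so we may fix the $Q$ contexts. Consider one of them. If it admits no feasible assignment with $u=0$, its solution set does not depend on $T$.

Otherwise fix one such assignment $(0,A)$. The variable $|A\cap S|$ is dominated by a binomial variable with parameters $L$ and $1/b$. The Chernoff bound gives
$$\Pr\big[|A\cap S|\ge\lambda\big]\le\Big(\frac{eL}{b\lambda}\Big)^{\lambda}\le2^{-\lambda}.$$
Outside this event every solution has $u=0$, and again the solution set does not depend on $T$.

So, except with probability $Q2^{-\lambda}$ over $S$, the learner sees the same data for both values of $T$. Now consider the partial assignment that sets the $X$ variables to $S$ and leaves $U$ free. The choice $u=0$ costs $L$. An $R$-faithful rule must therefore choose $u=1$ when $T=\lambda$, and $u=0$ when $T=2RL$.

The success probability is thus at most $\frac12+Q2^{-\lambda}$. Hence $Q\ge2^\lambda/6=2^{\Omega(n/R^2)}$. ∎
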